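# EXACT CONVERGENCE THRESHOLDS FOR GAUSS-SEIDEL AND VARIABLE-λ LEAST SQUARES POLICY EVALUATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares policy evaluation (LSPE) is a simulation-based form of value iteration with linear function approximation. We ask whether the value iteration can be replaced by its Gauss-Seidel version, for finite, irreducible, aperiodic Markov chains with discount factor $\alpha$. With the usual steady-state weights and unit stepsize, the resulting method converges for every chain, numbering of the states, and set of linearly independent features if and only if $\alpha\le\sqrt3/2$. For reversible chains the threshold is $2/\sqrt5$. More generally, we let both $\lambda$ and the weight of a sample depend on the latest transition, with values in a given compact set, and we find the exact worst-case spectral radius of the limiting iteration. Apart from a boundary case, this determines which combinations of $\lambda$ and weights converge on all problems. For example, with unit weights, a range $[\lambda_1,\lambda_2]$ guarantees convergence if $\arccos(\alpha\lambda_1)-\arccos(\alpha\lambda_2)<2\arccos\alpha$, and permits divergence under the reverse strict inequality. We also find how far the weights must move from steady state, in the worst case, to restore convergence of the Gauss-Seidel method.

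## 1. INTRODUCTION

We study the approximation of the discounted cost of a Markov chain with states $1,\ldots,n$, transition matrix $P=[p_{ij}]$, transition costs $g(i,j)$, and discount factor $\alpha\in(0,1)$. The cost vector $J$ solves
$$J=\bar g+\alpha PJ,\qquad \bar g(i)=\sum_j p_{ij}g(i,j).$$
It is approximated by $\Phi r$, where $\Phi$ is an $n\times s$ matrix with rows $\phi(i)'$, and a prime denotes transposition. We assume throughout:

(a) The chain is irreducible and aperiodic. Its steady-state distribution is $\pi$, and $D=\mathrm{diag}(\pi)$.

(b) The columns of $\Phi$, called features, are linearly independent.

The λ-LSPE method of Nedić and Bertsekas [NeB03] uses a simulated trajectory to imitate a multistep value iteration followed by projection on the range of $\Phi$. Bertsekas, Borkar, and Nedić [BBN03] proved that it converges with unit stepsize, by showing that its limiting iteration matrix has spectral radius at most
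$$\frac{\alpha(1-\lambda)}{1-\alpha\lambda}.\tag{1.1}$$
In their Section 4 they suggest applying the same construction to Gauss-Seidel value iteration, provided that a suitable weighted Euclidean norm can be found. A Gauss-Seidel sweep maps $x$ to the vector $Fx$ defined by
$$(Fx)(i)=\bar g(i)+\alpha\sum_{j<i}p_{ij}(Fx)(j)+\alpha\sum_{j\ge i}p_{ij}x(j),\qquad i=1,\ldots,n.\tag{1.2}$$

Without approximation, this iteration converges for every $\alpha$ and every numbering of the states [Put94]. With projection in the steady-state norm it need not. Consider the three-state test problem of [BBN03], where
$$\alpha=0.99,\qquad P=\begin{pmatrix}0.01&0.99&0\\0.55&0.01&0.44\\0&0.99&0.01\end{pmatrix},\qquad \pi=\tfrac1{18}(5,9,4)',$$
and retain only the feature $\phi(i)=i$. The linear part of (1.2) maps $(1,2,3)'$ to approximately $(1.970,\,2.399,\,2.381)'$, whose projection is approximately $1.06\,(1,2,3)'$. The error thus grows by 6% per iteration. We ask exactly when such divergence is possible, and what change of weights prevents it.

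It is convenient to treat a larger family of methods. Attach to each transition $(i,j)$ a parameter $\lambda(i,j)\in[0,1]$ and a weight $w(i,j)>0$. Let $L=[\lambda(i,j)p_{ij}]$, and define
$$Fx=(I-\alpha L)^{-1}\bar g+Gx,\qquad G=\alpha(I-\alpha L)^{-1}(P-L).\tag{1.3}$$
Then $FJ=J$. A constant $\lambda$ gives the multistep mapping of [BBN03]. Call $(i,j)$ a *descent* if $j<i$ and an *ascent* if $j\ge i$. The choice $\lambda=1$ on descents and $\lambda=0$ on ascents gives the sweep (1.2).

Along a simulated trajectory $(i_0,i_1,\ldots)$, write $\lambda_t=\lambda(i_{t-1},i_t)$ and $w_t=w(i_{t-1},i_t)$. Starting from a vector $r_1$, the corresponding LSPE method is
$$\tilde r_t=\arg\min_r\sum_{m=1}^t w_m\Big(\phi(i_m)'(r-r_t)-\sum_{k=m}^t\alpha^{k-m}\lambda_{m+1}\cdots\lambda_k\,d_t(i_k,i_{k+1})\Big)^2,\tag{1.4}$$
$$r_{t+1}=r_t+\gamma(\tilde r_t-r_t).\tag{1.5}$$
Here $d_t(i,j)=g(i,j)+\alpha\phi(j)'r_t-\phi(i)'r_t$, and $\gamma>0$ is a constant stepsize. We leave $r_t$ unchanged as long as the minimum in (1.4) is not unique. As shown in Section 3, the limiting iteration matrix for $\gamma=1$ is
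$$H=(\Phi'W\Phi)^{-1}\Phi'WG\Phi,\tag{1.6}$$
where $W$ is diagonal with $W_{jj}=\sum_i\pi(i)p_{ij}w(i,j)$. Unit weights $w\equiv1$ give the steady-state weighting $W=D$.

Suppose that the pairs $(\lambda(i,j),w(i,j))$ are confined to a nonempty compact set $\Lambda\subset[0,1]\times(0,\infty)$. Our main result is that the supremum of the spectral radius of $H$, over all chains, features, and assignments of pairs, equals
$$R(\Lambda)=\inf_{c>0}\ \max_{(\lambda,w)\in\Lambda}\rho(\lambda,cw),\qquad
\rho(\lambda,v)=\frac{\alpha(1-\lambda)}{1-\alpha\lambda}+\frac{\big(v-\alpha(1-\lambda)\big)^2}{2v(1-\alpha^2\lambda^2)}.\tag{1.7}$$
The first term of $\rho$ is the radius (1.1). The second is the price of using weights that are not proportional to $1-\lambda$. This formula and some further arguments give the following picture:

(1) With unit weights and unit stepsize, the Gauss-Seidel method converges on all problems if and only if $\alpha\le\sqrt3/2$. It converges on all reversible problems if and only if $\alpha\le2/\sqrt5$.

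(2) With unit weights, every chain with at least two states, however numbered, admits a feature for which the Gauss-Seidel method diverges once $\alpha$ is close enough to 1.

(3) For $\alpha>\sqrt3/2$, convergence is restored by weighting ascents $K$ times as heavily as descents, for any
$$K>K_\alpha=\frac{1-\sqrt{1-\alpha^2}}{2(1-\alpha^2)}.$$
No distortion of the steady-state weights by a factor $K<K_\alpha$ suffices in general, even if it is tailored to the chain and the features.

(4) With unit weights, $\lambda$ may vary arbitrarily between transitions as long as $\arccos(\alpha\lambda)$ stays in an interval of length less than $2\arccos\alpha$. Every longer range of values permits divergence.

State-dependent $\lambda$ goes back at least to Sutton [Sut95]. The associated Bellman equations have been studied by Yu and Bertsekas [YuB12], White [Whi17], and Yu, Mahmood, and Sutton [YMS18]. The closest earlier result is an example of Yu, reported by Ghiassian, Rafiee, and Sutton [GRS17], in which on-policy TD is unstable on a two-state cycle with $\lambda\in\{0,1\}$ and $\alpha=0.95$. That example can be read as a Gauss-Seidel sweep, and we use its chain in Prop. 4.3.

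On the positive side, particular weights are known to give stability for variable $\lambda$. These include the emphatic weights of Sutton, Mahmood, and White [SMW16] and the preferential weights of Anand and Precup [AnP21]; see also Chelu et al. [CBP22]. Kolter [Kol11] gives a sufficient condition on the weights for a given chain and given features. To our knowledge, neither the exact radius (1.7) nor the thresholds above have appeared before. Our upper bound uses a quadratic storage function, an idea from the dissipativity theory of Willems [Wil72].

Section 2 proves matching upper and lower bounds on the eigenvalues of $H$. Section 3 turns them into statements about the simulation-based method. Section 4 treats the Gauss-Seidel method. Section 5 treats ranges of $\lambda$ and the relation with emphatic weights.

## 2. PRELIMINARY ANALYSIS

By a *model over* $\Lambda$ we mean a chain satisfying (a), together with an assignment of a pair in $\Lambda$ to each transition. For a given model, let $\|\cdot\|_W$ be the Euclidean norm weighted by $W$, and define
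$$\nu=\max_{f\in\mathbb R^n,\ f\ne0}\frac{f'WGf}{f'Wf}.\tag{2.1}$$
The quotient in (2.1) is the value of $H$ when $f$ is the only feature. The first lemma, a standard numerical range argument, shows that several features can do no worse.

**Lemma 2.1:** The maximum in (2.1) is attained at a nonnegative vector. For every $\Phi$, the eigenvalues of $H$ have modulus at most $\nu$. Moreover, $\|G\|_W\le2\nu$.

**Proof:** The matrix $G=\sum_{l\ge0}(\alpha L)^l\alpha(P-L)$ has nonnegative entries. For $x\in\mathbb C^n$, let $x^*$ be its conjugate transpose and $|x|$ its vector of moduli. Then
$$|x^*WGx|\le|x|'WG|x|\le\nu\|x\|_W^2,$$
which gives the first assertion. If $Hy=\beta y$ with $y\neq 0$, then $x=\Phi y$ is nonzero and $x^*WGx=\beta\|x\|_W^2$, so $|\beta|\le\nu$. Finally, the displayed inequality shows that the self-adjoint and skew-adjoint parts of $G$, in the weighted inner product, each have norm at most $\nu$. **Q.E.D.**

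Both bounds on $\nu$ come from one identity. For $\lambda\in[0,1]$ and $v>0$, put
$$a=\alpha\lambda,\qquad q=\alpha(1-\lambda),\qquad \kappa=\frac{v+aq}{1-a^2},\qquad\sigma=\frac{q+av}{v+aq}.$$
The definition (1.7) can be rewritten as
$$\rho(\lambda,v)=\frac{v^2+2aqv+q^2}{2v(1-a^2)}.\tag{2.2}$$
Completing the square in $h$, we obtain for all real $\beta,f,h$,
$$2v(\beta f^2-fh)+h^2-(qf+ah)^2=(1-a^2)(h-\kappa f)^2+2v\big(\beta-\rho(\lambda,v)\big)f^2.\tag{2.3}$$
The numbers $\kappa$ and $\sigma$ are positive, and
$$h=\kappa f\quad\Longrightarrow\quad qf+ah=\sigma h.\tag{2.4}$$
Also, $\sigma>1$ if $v<q$, and $\sigma<1$ if $v>q$.

**Lemma 2.2:** Every model over $\Lambda$ satisfies $\nu\le R(\Lambda)$.

**Proof:** Let $(i_t)_{t\in\mathbb Z}$ be the chain in steady state, and fix $f\in\mathbb R^n$. Write $f_t=f(i_t)$, $a_t=\alpha\lambda_t$, $q_t=\alpha(1-\lambda_t)$, and
$$h_t=\sum_{k>t}a_{t+1}\cdots a_{k-1}\,q_kf_k.$$
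The process $h_t$ is bounded and stationary, and satisfies
$$h_{t-1}=q_tf_t+a_th_t.\tag{2.5}$$
By the Markov property and the series for $G$, we have $E[h_0\mid i_{-1},i_0]=(Gf)(i_0)$. Therefore
$$f'Wf=E[w_0f_0^2],\qquad f'WGf=E[w_0f_0h_0].$$
Fix $c>0$ and let $\beta=\max_{(\lambda,w)\in\Lambda}\rho(\lambda,cw)$. Apply (2.3) with $\lambda=\lambda_0$ and $v=cw_0$, and denote the corresponding value of $\kappa$ by $\kappa_0$. Since $E[h_0^2]=E[h_{-1}^2]$, taking expectations gives
$$2c\,(\beta f'Wf-f'WGf)\ \ge\ E\big[(1-a_0^2)(h_0-\kappa_0f_0)^2\big]\ \ge\ 0.\tag{2.6}$$
Thus $\nu\le\beta$. Now take the infimum over $c$. **Q.E.D.**

Our examples will be deterministic cycles, which are periodic. Replacing $P$ by $(1-\eta)P+\eta I$, with any admissible pairs on the self-transitions, restores assumption (a) and leaves $\pi$ unchanged. Since $W$ and $G$ are continuous in $\eta$, strict inequalities survive for small $\eta>0$. We make this modification without further mention.

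For the converse of Lemma 2.2, we keep the square in (2.3) equal to zero, while one pair makes $h$ grow and another makes it decay.

**Lemma 2.3:** For every $\beta<R(\Lambda)$, there is a model over $\Lambda$ with $\nu>\beta$. It can be chosen so that the pair attached to $(i,j)$ depends only on $j$.

**Proof:** A one-state model has $\nu=q/(1-a)$. We may therefore assume that $q/(1-a)\le\beta$ for every pair in $\Lambda$. Then $R(\Lambda)>0$, so by (1.7) some pair has $\lambda<1$.

Let $C_1$ be the set of $c>0$ for which some pair satisfies $\rho(\lambda,cw)>\beta$ and $cw<q$. Define $C_2$ in the same way, with $cw>q$. Both sets are open. They cover $(0,\infty)$, because $\beta<R(\Lambda)$, while $cw=q$ implies $\rho(\lambda,cw)=q/(1-a)\le\beta$. By (2.2), $C_1$ contains all small $c$ and $C_2$ contains all large $c$. Since $(0,\infty)$ is connected, some $c$ lies in both.

Fix this $c$. We have two pairs, each with $\rho(\lambda,cw)>\beta$, whose values of $\sigma$ satisfy $\sigma_{(1)}>1>\sigma_{(2)}$. Consider the cycle
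$$-N+1\to-N+2\to\cdots\to N\to-N+1.$$
Attach the first pair to the transition into $t$ when $t\ge1$, and the second pair when $t\le0$. A subscript $t$ will refer to the pair on the transition into $t$. Define
$$h_t=\sigma_{(1)}^{-t}\quad(0\le t\le N),\qquad h_t=\sigma_{(2)}^{-t}\quad(-N\le t\le0),\qquad f_t=h_t/\kappa_t\quad(-N<t\le N).$$
By (2.4), these numbers satisfy (2.5) for $-N<t\le N$. Adding the identities (2.3) over these $t$, we get
$$2c\sum_tw_t(\beta f_t^2-f_th_t)+h_N^2-h_{-N}^2=2c\sum_tw_t\big(\beta-\rho(\lambda_t,cw_t)\big)f_t^2\le-\epsilon.\tag{2.7}$$
Here $\epsilon>0$ is independent of $N$, since every term of the last sum is negative and the term with $t=0$ does not depend on $N$.

The vector $\tilde h=Gf$ also satisfies (2.5), with the convention $\tilde h_{-N}=\tilde h_N$. The difference $e_t=\tilde h_t-h_t$ thus obeys
$$e_{t-1}=a_te_t,\qquad e_N-e_{-N}=h_{-N}-h_N.$$
It follows that $|e_t|\le|e_N|\le|h_{-N}-h_N|/(1-\alpha)$ for all $t$. As $N\to\infty$, both $h_N$ and $h_{-N}$ tend to 0, while $\sum_tw_tf_t$ stays bounded. Hence (2.7) gives $\sum_tw_t(\beta f_t^2-f_t\tilde h_t)<0$ for large $N$. Since $\pi$ is uniform, this says that $f'WGf>\beta f'Wf$. **Q.E.D.**

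## 3. CONVERGENCE ANALYSIS

Setting the gradient in (1.4) to zero and exchanging the two sums, we can write the method as
$$r_{t+1}=r_t+\gamma B_t^{-1}(A_tr_t+b_t),\tag{3.1}$$
where
$$B_t=\sum_{k=1}^tw_k\phi(i_k)\phi(i_k)',\qquad A_t=\sum_{k=1}^tz_k\big(\alpha\phi(i_{k+1})-\phi(i_k)\big)',\qquad b_t=\sum_{k=1}^tz_kg(i_k,i_{k+1}),$$
$$z_k=\alpha\lambda_kz_{k-1}+w_k\phi(i_k),\qquad z_0=0.$$
The work per transition is therefore of the same order as for λ-LSPE. In the Gauss-Seidel case, $z_k$ is simply restarted at each ascent.

Expand $z_k$ into terms indexed by the lag $l\geq 0$. The term with lag $l$ depends on finitely many consecutive states, and is uniformly $O(\alpha^l)$. By the ergodic theorem, its contribution to $A_t/t$ tends to $\Phi'W(\alpha L)^l(\alpha P-I)\Phi$, and its contribution to $b_t/t$ tends to $\Phi'W(\alpha L)^l\bar g$. Summing over $l$, we find that with probability 1,
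$$\frac{B_t}t\to\Phi'W\Phi,\qquad\frac{A_t}t\to A=\Phi'W(G-I)\Phi,\qquad\frac{b_t}t\to b=\Phi'W(I-\alpha L)^{-1}\bar g.\tag{3.2}$$
The equation $Ar+b=0$ is equivalent to $\Phi r=\Pi F(\Phi r)$, where $\Pi$ is the projection on the range of $\Phi$ in the norm $\|\cdot\|_W$.

**Proposition 3.1:** Consider a fixed model.

(a) Let $\nu<1$ and $0<\gamma<2/(1+\nu)$. For all features, costs, and initial vectors, $r_t$ converges with probability 1 to the unique solution $r^*$ of $Ar+b=0$, and
$$\|\Phi r^*-J\|_W\le\frac{1+\nu}{1-\nu}\,\|\Pi J-J\|_W.$$

(b) Let $\nu>1$. There is a single positive feature such that, with zero costs, $|r_t|\to\infty$ with probability 1 for every $\gamma\in(0,1]$ and every $r_1\ne0$.

**Proof:** (a) Since $r'Ar\le-(1-\nu)\|\Phi r\|_W^2$, the matrix $A$ is invertible. For convergence we follow the argument of [BBN03], Prop. 3.1. We have
$$r_{t+1}-r^*=(I+\gamma B_t^{-1}A_t)(r_t-r^*)+\gamma B_t^{-1}(A_tr^*+b_t).$$
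By (3.2), the last term tends to 0, and the matrix multiplying $r_t-r^*$ tends to $(1-\gamma)I+\gamma H$. By Lemma 2.1, this limit has spectral radius at most $|1-\gamma|+\gamma\nu<1$. The matrices are thus eventually contractions with a common modulus in some fixed norm, and $r_t\to r^*$.

For the error bound, put $d=\Phi r^*-\Pi J$ and $e=\Pi J-J$. Since $FJ=J$, we have $d=\Pi G(d+e)$. By Lemma 2.1,
$$\|d\|_W^2=d'WG(d+e)\le\nu\|d\|_W^2+2\nu\|d\|_W\|e\|_W.$$
So $\|d\|_W\le2\nu\|e\|_W/(1-\nu)$, and the triangle inequality gives the bound.

(b) By Lemma 2.1 and continuity, there is a positive feature $\phi$ with $H>1$. With zero costs,
$$r_{t+1}=\Big(1-\gamma+\gamma\,\frac{A_t+B_t}{B_t}\Big)r_t.$$
The recursion for $z_k$ gives
$$A_t+B_t=\alpha z_t\phi(i_{t+1})+\alpha\sum_{k=2}^t(1-\lambda_k)z_{k-1}\phi(i_k)>0.$$
Thus none of the factors multiplying $r_t$ vanishes, and by (3.2) they tend to $1+\gamma(H-1)>1$. **Q.E.D.**

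Combining this with Lemmas 2.1-2.3, we obtain the main result.

**Proposition 3.2:** The supremum of the spectral radius of $H$, over all models over $\Lambda$ and all feature matrices, is $R(\Lambda)$. If $R(\Lambda)<1$, the conclusion of Prop. 3.1(a) holds with $\gamma=1$ for every model over $\Lambda$. If $R(\Lambda)>1$, the conclusion of Prop. 3.1(b) holds for some model over $\Lambda$.

We do not decide the case $R(\Lambda)=1$ in general. The next section decides it for the Gauss-Seidel method with unit weights.

When $\nu>1$, solving $Ar+b=0$ directly, as the LSTD method does, is not a general remedy. The scalar $A$ is positive for the feature of Prop. 3.1(b). It is negative for the constant feature $\mathbf 1$, because $(I-G)\mathbf 1=(1-\alpha)(I-\alpha L)^{-1}\mathbf 1>0$. Some positive feature between the two has $A=0$. For that feature and $g\equiv1$ we have $b>0$, so the equation has no solution.

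## 4. THE GAUSS-SEIDEL METHOD

In this section $\lambda=0$ on ascents and $\lambda=1$ on descents. A statement about all chains includes all numberings of their states. We write $u=\sqrt{1-\alpha^2}$, so that
$$\rho(0,v)=\frac12\Big(v+\frac{\alpha^2}v\Big),\qquad\rho(1,v)=\frac v{2u^2}.\tag{4.1}$$

### The Case of Unit Weights

Let $R_\alpha$ be the value of (1.7) for $\Lambda=\{(0,1),(1,1)\}$. The first function in (4.1) decreases to its minimum $\alpha$ at $v=\alpha$. The second is increasing, and crosses the first at $v=u$. The infimum in (1.7) is therefore attained at $c=\min\{\alpha,u\}$, and
$$R_\alpha=\begin{cases}\alpha&\text{if }\alpha\le1/\sqrt2,\\[4pt] \dfrac1{2\sqrt{1-\alpha^2}}&\text{if }\alpha>1/\sqrt2.\end{cases}$$

We show that this value remains exact when the assignment of $\lambda$ must come from a numbering of the states. We also allow $M\geq 1$ sweeps per projection, that is, the deterministic iteration $\Phi r_{t+1}=\Pi F^M(\Phi r_t)$.

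**Proposition 4.1:** The supremum of the spectral radius of $(\Phi'D\Phi)^{-1}\Phi'DG^M\Phi$, over all chains and feature matrices, is $\alpha^{M-1}R_\alpha$.

**Proof:** For the upper bound, the argument of Lemma 2.1 applies to $G^M$. It is thus enough to show that $f'DG^Mf\le\alpha^{M-1}R_\alpha f'Df$ for all real $f$.

Take the chain in steady state, and let $h_t^{(0)}=f(i_t)$. For $k\geq 1$, let $h_t^{(k)}=\alpha^{\tau-t}f(i_\tau)$, where $\tau$ is the $k$th time after $t$ at which $(i_{\tau-1},i_\tau)$ is an ascent. By the strong Markov property, $E[h_0^{(k)}\mid i_0]=(G^kf)(i_0)$.

Let $U$ be the event that $(i_{-1},i_0)$ is an ascent. Let $S_k$ and $T_k$ be the integrals of $(h_0^{(k)})^2$ over $U$ and over its complement, respectively. We have $h_{-1}^{(k)}=\alpha h_0^{(k-1)}$ on $U$, and $h_{-1}^{(k)}=\alpha h_0^{(k)}$ off $U$. Stationarity gives
$$S_k+T_k=\alpha^2S_{k-1}+\alpha^2T_k.$$
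Hence $S_k\le\alpha^2S_{k-1}$, and $S_M+T_M\le\alpha^{2M}S_0+\alpha^2T_M$. For $h=\alpha^{1-M}h_0^{(M)}$, in the notation of Lemma 2.2, this says that
$$E[h^2]\le E[(q_0f_0+a_0h)^2].$$
Taking expectations in (2.3), with $v=\min\{\alpha,u\}$ and $\beta=R_\alpha$, we obtain $E[f_0h]\le R_\alpha E[f_0^2]$, as required.

For the lower bound, a one-state chain suffices when $\alpha\le1/\sqrt2$. Otherwise, let $N$ be a multiple of $M$, and consider the cycle
$$1\to N+1\to N+2\to\cdots\to2N\to N\to N-1\to\cdots\to1.\tag{4.2}$$
For $x\in(0,1)$ and $y>0$, define a feature by
$$\phi(i)=y\alpha^i\quad(1\le i\le N),\qquad\phi(N+kM)=x^{k-1}\quad(1\le k\le N/M),\tag{4.3}$$
and $\phi=0$ elsewhere. Then $(G^M\phi)(i)=\alpha^{i+M-1}$ for $i\le N$, and $(G^M\phi)(N+kM)=\alpha^Mx^k$ for $k<N/M$. The contribution of state $2N$ vanishes as $N\to\infty$, so
$$\frac{\phi'DG^M\phi}{\phi'D\phi}\ \to\ \alpha^{M-1}\,\frac{y\alpha^2/u^2+\alpha x/(1-x^2)}{y^2\alpha^2/u^2+1/(1-x^2)}.$$
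For $y=u$ and $x=u/\alpha$, the limit is $\alpha^{M-1}/(2u)$. **Q.E.D.**

For example, when $\alpha=0.99$, the worst-case radius with one sweep is about 3.54. It takes 127 sweeps per projection to bring it below 1.

We return to one sweep and to the method (1.4)-(1.5). We say that it *converges on a chain* if, with $\gamma=1$, it converges with probability 1 for all features, costs, and initial vectors.

**Proposition 4.2:** With unit weights, the Gauss-Seidel method converges on every chain if and only if $\alpha\le\sqrt3/2$.

**Proof:** We have $R_\alpha<1$ for $\alpha<\sqrt3/2$, and $R_\alpha>1$ for $\alpha>\sqrt3/2$. In view of Props. 3.1 and 4.1, it remains to exclude $\nu=1$ when $\alpha=\sqrt3/2$.

Suppose that $f\ne0$ satisfies $f'DGf=f'Df$. Then (2.6), with $c=1/2$ and $\beta=1$, shows that $h_t=\kappa_tf_t$ for all $t$, with probability 1. In particular, $h_t$ is determined by the transition $(i_{t-1},i_t)$. By (2.4) and (2.5), $h_{t-1}=\sigma_th_t$, where $\sigma_t=\sqrt3$ on ascents and $\sigma_t=\sqrt3/2$ on descents.

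Choose $(i,j)$ with $p_{ij}>0$ and $f(j)\ne0$. For some $T\ge1$, this transition occurs at both times 0 and $T$ with positive probability. On that event $h_0=h_T\ne0$, so $\sigma_1\cdots\sigma_T=1$. This means that $3^T=4^l$, where $l$ is the number of descents in between, which is impossible. **Q.E.D.**

### The Case of a Reversible Chain

The cycle (4.2) is far from reversible. Reversibility, however, raises the threshold only from about 0.866 to about 0.894.

**Proposition 4.3:** With unit weights, the Gauss-Seidel method converges on every reversible chain if and only if $\alpha\le2/\sqrt5$.

**Proof:** On the two-state cycle, $f=(\alpha/2,1)'$ gives $Gf=(\alpha,\alpha^2)'$. Hence $2f'D(Gf-f)=5\alpha^2/4-1$, and $\nu>1$ when $\alpha>2/\sqrt5$. Adding self-transitions preserves reversibility, so Prop. 3.1(b) proves necessity.

The entries of $G$ are nondecreasing in $\alpha$, and by Lemma 2.1 so is $\nu$. For sufficiency, it is therefore enough to prove that $\nu<1$ when $\alpha=2/\sqrt5$. Let $f\ne0$ and $h=Gf$, with components $f_i$ and $h_i$. Then
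$$h_i-\alpha\sum_{j<i}p_{ij}h_j-\alpha\sum_{j\ge i}p_{ij}f_j=0.$$
Multiply this equation by $\pi(i)(5h_i-f_i)$, sum over $i$, and add the result to $3f'D(f-h)$. We obtain
$$3f'D(f-h)=\sum_{i,j}\pi(i)p_{ij}Q_{ij},$$
where
$$Q_{ij}=3f_i^2-4f_ih_i+5h_i^2-\alpha(5h_i-f_i)\times\begin{cases}h_j&\text{if }j<i,\\ f_j&\text{if }j\ge i.\end{cases}$$
The form $Q_{ii}=(3+\alpha)f_i^2-(4+5\alpha)f_ih_i+5h_i^2$ is positive definite, since $(4+5\alpha)^2<20(3+\alpha)$. For $j<i$, expansion using $\alpha^2=4/5$ verifies that
$$Q_{ij}+Q_{ji}=\tfrac1{20}(10h_i-4f_i-5\alpha h_j)^2+\tfrac1{12}(6f_j-4h_j+\alpha f_i)^2+\tfrac83(h_j-\alpha f_i)^2.$$
Since $\pi(i)p_{ij}=\pi(j)p_{ji}$, it follows that $f'D(f-h)\ge0$.

Suppose that equality holds. Then $f_i=0$ whenever $p_{ii}>0$. Also, whenever $j<i$ and $p_{ij}>0$,
$$h_i=\tfrac45f_i,\qquad f_j=\tfrac\alpha2f_i,\qquad h_j=2f_j.$$
By irreducibility, $f$ has no zero component, so there are no self-transitions. Every transition then passes between the disjoint sets $\{i\mid h_i=\tfrac45f_i\}$ and $\{i\mid h_i=2f_i\}$. This contradicts aperiodicity, so $\nu<1$. **Q.E.D.**

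No other restriction on the chain or its numbering can remove the difficulty for all discount factors.

**Proposition 4.4:** Fix a chain with $n\ge2$ and a numbering of its states, and use unit weights. Then $\nu>1$ for all $\alpha$ sufficiently close to 1.

**Proof:** Since $L$ is nilpotent, $G$ is a polynomial in $\alpha$, and it suffices to prove that $\nu>1$ at $\alpha=1$. There $I-G=(I-L)^{-1}(I-P)$, so the form $f'D(I-G)f$ vanishes at $f=\mathbf 1$. If this form were nonnegative, its gradient would vanish at $\mathbf 1$, giving
$$\pi'(I-L)^{-1}(I-P)=0.$$
By irreducibility, $\pi'(I-L)^{-1}$ would be a multiple of $\pi'$. Then $\pi'$ would be a left eigenvector of the nilpotent matrix $L$, so $\pi'L=0$ and $L=0$. But an irreducible chain with at least two states has a descent. **Q.E.D.**

### Restoring Convergence by Reweighting

Recall that $K_\alpha=(1-u)/(2u^2)$. This exceeds 1 exactly when $\alpha>\sqrt3/2$, and it is asymptotic to $1/(4(1-\alpha))$ as $\alpha\to1$.

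**Proposition 4.5:**

(a) Let $w=K$ on ascents and $w=1$ on descents. If $K>K_\alpha$, the Gauss-Seidel method converges on every chain.

(b) If $1\le K<K_\alpha$, there are a chain and a single positive feature such that $H>1$ for every diagonal $W$ with $\pi(i)\le W_{ii}\le K\pi(i)$, $i=1,\ldots,n$.

**Proof:** (a) By (4.1), $\rho(0,cK)<1$ if and only if $|cK-1|<u$, and $\rho(1,c)<1$ if and only if $c<2u^2$. Some $c>0$ satisfies both conditions when $(1-u)/K<2u^2$. Apply Prop. 3.2.

(b) Use the cycle (4.2) and the feature (4.3), with $M=1$, $y=1/2$, and $x=\alpha/(1+u)$. Let $\delta_i=\phi(i)\big(\phi(i)-(G\phi)(i)\big)$. Then
$$\delta_i=-\alpha^{2i}/4<0\quad(i\le N),\qquad\delta_{N+k}=ux^{2k-2}>0\quad(1\le k<N),$$
and $\delta_{2N}\to0$ as $N\to\infty$. Over the stated range of $W$, the sum $\sum_iW_{ii}\delta_i$ is largest when the negative terms get the least weight and the positive terms the greatest. Since $1-x^2=2u/(1+u)$, we obtain
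$$2N\max_W\ \phi'W(\phi-G\phi)\ \to\ \frac{K(1+u)}2-\frac{\alpha^2}{4u^2}=\frac{1+u}2\,(K-K_\alpha)<0.$$
Thus for large $N$, we have $H>1$ for all these $W$ at once. **Q.E.D.**

The reweighted method can still benefit from a good numbering. Take $K=1/u^2$. With $c=\alpha u^2$, Eq. (4.1) gives $\nu\le\alpha$ on every chain, which is the bound (1.1) for 0-LSPE. On the cycle $n\to n-1\to\cdots\to1\to n$, we have $(Gf)(i)=\alpha^if(n)$, and the Cauchy-Schwarz inequality gives $\nu\le\alpha^n+\alpha/2$. By comparison, the iteration matrix of 0-LSPE has the eigenvalue $\alpha$ whenever the constant is one of the features.

## 5. RELATION WITH VARIABLE-λ AND EMPHATIC METHODS

The condition $R(\Lambda)<1$ has a geometric form. By (2.2), $\rho(\lambda,v)<1$ is equivalent to $v^2-2(1-\alpha a)v+q^2<0$. Since $(1-\alpha a)^2-q^2=(1-\alpha^2)(1-a^2)$, this becomes
$$(v-1+\alpha^2\lambda)^2<(1-\alpha^2)(1-\alpha^2\lambda^2).\tag{5.1}$$
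The same equivalence holds with weak inequalities. Thus *$R(\Lambda)<1$ if and only if a single rescaling of the weights places $\Lambda$ inside the ellipse (5.1).*

The known stabilizing weights are line segments in this ellipse. The weights $w=1-\mu\lambda$ satisfy (5.1), with $v=w$, for all $\lambda\in[0,1]$ whenever $2\alpha^2-1<\mu<1$. The value $\mu=\alpha$ gives, up to scale, the limiting on-policy form of the emphatic weights of [SMW16] with constant interest. The weights $w=1-\lambda$ of [AnP21], for $\lambda$ bounded away from 1, make the second term of (1.7) vanish at $c=\alpha$. They therefore minimize the worst-case spectral radius for the given values of $\lambda$.

Unit weights correspond to horizontal segments, which can be described explicitly.

**Proposition 5.1:** Let $\Lambda=[\lambda_1,\lambda_2]\times\{1\}$. If
$$\arccos(\alpha\lambda_1)-\arccos(\alpha\lambda_2)<2\arccos\alpha,\tag{5.2}$$
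then the method with $\gamma=1$ converges with probability 1 for every model over $\Lambda$ and all features, costs, and initial vectors. If the reverse strict inequality holds, the method diverges as in Prop. 3.1(b) for some model over $\Lambda$ in which $\lambda$ depends only on the current state.

**Proof:** Let $\theta=\arccos\alpha$ and $\psi(\lambda)=\arccos(\alpha\lambda)$, so that $0<\theta\le\psi(\lambda)\le\pi/2$. Inequality (5.1) reads
$$\cos\big(\psi(\lambda)+\theta\big)<1-v<\cos\big(\psi(\lambda)-\theta\big).$$
Equivalently, $v\in(0,2)$ and $|\arccos(1-v)-\psi(\lambda)|<\theta$. A single $v$ satisfies this for all $\lambda\in[\lambda_1,\lambda_2]$ if and only if $\psi(\lambda_1)-\psi(\lambda_2)<2\theta$. So (5.2) implies $R(\Lambda)<1$.

If $\psi(\lambda_1)-\psi(\lambda_2)>2\theta$, no $v>0$ satisfies even the weak inequalities, so $\max_\lambda\rho(\lambda,v)>1$ for every $v>0$. This maximum is continuous in $v$. Since $\lambda_1<1$, it tends to infinity both as $v\to0$ and as $v\to\infty$. Its infimum is therefore attained, and $R(\Lambda)>1$. Both assertions now follow from Prop. 3.2 and Lemma 2.3. **Q.E.D.**

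For $\alpha>\sqrt3/2$, condition (5.2) takes a simple form at the two ends of the scale:
$$\lambda_2<2\sqrt{1-\alpha^2}\quad\text{when }\lambda_1=0,\qquad\qquad\lambda_1>4\alpha^2-3\quad\text{when }\lambda_2=1.$$
For instance, let $\alpha=0.99$ and use unit weights. Every assignment of $\lambda$ with values in $[0,\,0.28]$ gives convergence, as does every assignment with values in $[0.93,\,1]$. Each of the ranges $[0,\,0.29]$ and $[0.92,\,1]$ permits divergence.
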